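\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathcal R}
\newcommand{\Nw}{\mathcal N}

\begin{document}
\title{Global convergence of neural network training for the inverse potential problem in the parabolic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The potential of a parabolic equation can be reconstructed from final time data by training two neural networks, one for the state and one for the potential. The known error estimate for this method is conditional on successful training. We prove an estimate that includes the training. The derivative-penalized loss of M.~Zhang and Z.~Zhang is shown to have traps, even under the monotonicity conditions that guarantee uniqueness. We then modify the loss by cutting off the two factors of the reaction term in the time-differentiated equation and adding a Lavrentiev term to the data residual. The new loss satisfies a Polyak--\L ojasiewicz inequality on the whole function space, for every final time and without smallness of the potential. For this loss, alternating Adam with freshly sampled collocation points, applied to all layers of two tanh networks of any depth, recovers the potential with error $O(\delta^{1/3})$ from data with noise level $\delta$, with high probability. No initial guess is needed. The width, the batch size and the number of iterations are polynomial in $1/\delta$.
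\end{abstract}

{\bf AMS subject classifications:} 35R30, 65M32, 68T07, 90C26.\\

{\bf Keywords:} inverse potential problem, physics-informed neural networks, loss landscape, Adam, global convergence.

\section{Introduction.}
\subsection{Mathematical model.}

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, and put $\Omega_T=\Omega\times(0,T)$ and $\partial\Omega_T=\partial\Omega\times(0,T)$. For given inputs $F,b,u_0$, let $u[q]$ solve
\begin{equation}\label{model}
\begin{cases}
(\partial_t-\Delta+q(x))u=F&\text{in }\Omega_T,\\
u=b&\text{on }\partial\Omega_T,\\
u(\cdot,0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
We write $q^\dagger$ for the unknown potential, $u^\dagger=u[q^\dagger]$ and $\varphi=u^\dagger(\cdot,T)$. The task is to find $q^\dagger$ from a measurement $\varphi^\delta$ with
\begin{equation}\label{noise}
\|\varphi^\delta-\varphi\|_{L^2(\Omega)}\le\delta.
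\end{equation}

M.~Zhang and Z.~Zhang \cite{ZZ} represent $u$ and $q$ by two networks and train them alternately with Adam, using a loss that penalizes derivatives of the residuals. When the inputs make $u^\dagger$ nondecreasing in time, they obtain an estimate of the form
\begin{equation}\label{conditional}
\|q_\eta-q^\dagger\|_{L^2(\Omega)}\le C\big(\text{training errors}+\text{quadrature errors}+\delta^{1/3}\big),
\end{equation}
with constants depending on the trained networks. This leaves open whether training makes the right-hand side small.

Taking wide networks does not by itself answer the question. The equation contains the product of the two unknowns, so the loss is not convex even as a function of $(u,q)$. Moreover, the state is not observed for $0<t<T$. The linearization at an iterate is therefore an inverse source problem whose known factor is the current network state. Such problems can fail to be uniquely solvable when that factor is not monotone in time \cite{Isakov}, and a network need not be monotone during training.

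We obtain the following results.
\begin{itemize}
\item The loss of \cite{ZZ} can have a basin, far from $q^\dagger$, that no descent path leaves while the potential obeys a prescribed bound (Theorem \ref{trap}).
\item A modified loss has exactly one stationary point in function space and satisfies a global Polyak--\L ojasiewicz inequality (Theorem \ref{global}). For networks with sufficiently rich last hidden layers, every stationary point in parameter space is an accurate reconstruction (Theorem \ref{landscape}).
\item With the modified loss, the alternating Adam iteration reaches
\[
\|q_\eta-q^\dagger\|_{L^2(\Omega)}+\|u_\theta-u^\dagger\|_{C^1([0,T];L^2(\Omega))}\le C\delta^{1/3}
\]
with high probability, at a cost polynomial in $1/\delta$ (Theorem \ref{main}). This is the rate in \eqref{conditional}, with no training error, no quadrature error, and a constant independent of the outcome of training.
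\end{itemize}

The main observation concerns the time derivative of the PDE residual, which \cite{ZZ} penalizes for reasons of regularity. Its only nonlinear term is $q\,u_t$, and the two factors are exactly the quantities whose signs the uniqueness theory requires. If each factor is passed through a nonnegative, nondecreasing cut-off, then the linearization obeys a maximum principle at \emph{every} pair $(u,q)$, however unphysical.

\subsection{Literature.}

Uniqueness from final data under monotonicity conditions goes back to Rundell \cite{Rundell}, Isakov \cite{Isakov}, and Prilepko and Kostin \cite{PK}. Lemma \ref{linear} adapts the positivity method of these works to measurable time-dependent coefficients. Zhang, Zhang and Zhou \cite{ZZZ} prove convergence of a monotone fixed point iteration for the same inverse problem, and analyze its discretization for large $T$. Each step of that method solves the forward problem. For other kinds of data, local minima have been avoided by Carleman weights \cite{KLZ} and by convex lifting \cite{APS}, and polynomial-time statistical estimators are constructed in \cite{Wang}. These works do not concern the training of networks.

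Error estimates for physics-informed networks in inverse problems are given in \cite{MM,ZLL,ZZ}. They involve training errors or global minimizers of the loss. The survey \cite{CJQZ} covers coefficient problems and notes the lack of guarantees for the optimization.

Training has been analyzed mainly for forward problems. Convergence in the wide network limit is proved for linear equations in \cite{JSC} and for semilinear equations in \cite{SSC}. See also \cite{ZL}, and \cite{Gao} for Adam. Closest to our question are two works on unknown sources. Riedl, Sirignano and Spiliopoulos \cite{RSS} train a network source in a semilinear parabolic equation by the adjoint method. With data on the whole cylinder, they prove weak convergence of the state in the limit of infinite width and training time. The preprint \cite{Wave} proves convergence of gradient descent on the empirical loss of two shallow networks for an inverse wave source problem. In both works the unknown is a source rather than a coefficient. We know of no earlier global convergence theorem for the joint training of a state network and a coefficient network from final time data.

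Several general ideas used below are borrowed: the gradient inequality of Polyak \cite{Polyak}, regularization inside the equation in the manner of Lavrentiev \cite{Lav}, approximation by random neurons \cite{Barron,RR}, the small motion of hidden weights in wide networks \cite{JGH,COB}, and the comparison of Adam \cite{KB} with sign descent \cite{BH}.

\subsection{Outline.}

Section \ref{sec:pre} fixes the networks, the spaces and the treatment of the data. Section \ref{sec:stab} proves a uniform estimate for a linear inverse source problem and derives the global properties of the new loss. Section \ref{sec:land} contains the counterexample for the original loss and the analysis of stationary points of the network loss. Section \ref{sec:train} states the algorithm and proves the main theorem.

\section{Preliminaries.}\label{sec:pre}

An unlabelled norm is the $L^2$ norm over the set on which the function is defined. We write $\overline f=\int_0^Tf(\cdot,t)\,dt$, and $|\cdot|_p$ for the $\ell^p$ norm of a vector. Throughout, $\eps\in(0,1/2]$ is the target accuracy and $\delta\le\eps^3$.

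\begin{assumption}\label{ass}
There are known constants $M,\nu>0$ and $\mu\ge0$ such that:
\begin{itemize}
\item $F,b\in C^\infty(\overline{\Omega_T})$, $u_0\in C^\infty(\overline\Omega)$, and $u_0=b(\cdot,0)$ on $\partial\Omega$;
\item $q^\dagger\in H^1(\Omega)$, $0\le q^\dagger\le M$ and $\|\nabla q^\dagger\|\le M$;
\item $u_0\ge0$, $u_0+\mu T\ge\nu$, and $\mu\le\partial_tu^\dagger\le\mu+M$ in $\Omega_T$.
\end{itemize}
\end{assumption}

This assumption is in force everywhere below. For smooth inputs, the sign conditions in \cite[Assumption 1]{ZZ} and the maximum principle give the last item with $\mu=0$, after enlarging $M$. The case $\mu>0$ also allows $u_0=0$, which appears in \cite{ZZ} only in the experiments.

Constants $C$ and exponents $\kappa$ may depend on $\Omega,T,M,\mu,\nu$, the inputs, and quantities declared to be fixed. They never depend on $\eps$, $\delta$ or $q^\dagger$. Since $\eps\le1/2$, a constant can be absorbed into a power of $\eps$.

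\subsection{Neural network architecture.}

We use two fully connected networks $U_\theta(x,t)$ and $q_\eta(x)$. Each has the form
\begin{equation}\label{net}
y\longmapsto\alpha_0+\sum_{j=1}^m\alpha_j\tanh\big(\omega_j\cdot\Phi(y)+r_j\big).
\end{equation}
Here $m$ is the width of the last hidden layer. The map $\Phi$ is the composition of the earlier hidden layers, each an affine map followed by componentwise $\tanh$. It is the identity if there is only one hidden layer. The reconstructed state is
\[
u_\theta(x,t)=u_0(x)+U_\theta(x,t)-U_\theta(x,0).
\]
Let $\xi=(\theta,\eta)$, and let $\alpha$ collect the output parameters $\alpha_j$ of both networks. The other entries of $\xi$ are called hidden. For fixed hidden parameters, $(U_\theta,q_\eta)$ is linear in $\alpha$.

\subsection{Function spaces.}

We take $w=\partial_tu$ as the state variable. Define
\begin{gather*}
W_0=\{w\in L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega)):(\partial_t-\Delta)w\in L^2(\Omega_T)\},\\
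W=W_0+C^\infty(\overline{\Omega_T}),\qquad X=W\times H^2(\Omega),\qquad H_\partial=H^1(0,T;L^2(\partial\Omega)),
\end{gather*}
with the norms
\begin{align*}
\|w\|_W&=\|(\partial_t-\Delta)w\|+\|w(0)\|+\|w\|_{H_\partial},\\
\|(w,q)\|_X&=\|w\|_W+\|q\|+\eps\|\nabla q\|+\eps^2\|\Delta q\|+\eps\|\partial_nq\|_{L^2(\partial\Omega)}.
\end{align*}
We will not need $X$ to be complete. For $w\in W$,
\begin{equation}\label{identity}
\Delta\overline w=w(T)-w(0)-\int_0^T(\partial_t-\Delta)w\,dt.
\end{equation}

\begin{lemma}\label{energy}
Let $w\in W$, and let $c$ be measurable on $\Omega_T$ with $0\le c\le M$. Then
\begin{gather*}
\|w\|_{C([0,T];L^2)}+\|w\|_{H^{1/2}(\Omega_T)}+\|\Delta\overline w\|\le C\|w\|_W,\\
\|w\|_W\le C\big(\|(\partial_t-\Delta+c)w\|+\|w(0)\|+\|w\|_{H_\partial}\big).
\end{gather*}
If $w\in W_0$, then also $\|w(T)\|_{H^1}\le C\|w\|_W$.
\end{lemma}

\begin{proof}
Let $e(t)$ be the harmonic extension of the boundary value of $w(t)$. Harmonic extension is bounded from $L^2(\partial\Omega)$ to $H^{1/2}(\Omega)$ \cite{LM}, so $\|e\|_{H^1(0,T;H^{1/2})}\le C\|w\|_{H_\partial}$. We have $w-e\in W_0$ and
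\[
(\partial_t-\Delta+c)(w-e)=(\partial_t-\Delta+c)w-e_t-ce.
\]
The energy estimate bounds $w-e$ in $L^2(H_0^1)\cap H^1(H^{-1})$, which embeds in $C([0,T];L^2)$ and in $H^{1/2}(\Omega_T)$. This bounds $\|cw\|$ and gives the second inequality. Taking $c=0$ and using \eqref{identity} gives the first. The last assertion follows from Duhamel's formula and parabolic smoothing.
\end{proof}

The function $w^\dagger=\partial_tu^\dagger$ belongs to $b_t+W_0$ and satisfies
\begin{equation}\label{wtrue}
(\partial_t-\Delta+q^\dagger)w^\dagger=F_t,\qquad w^\dagger(0)+u_0q^\dagger=\Delta u_0+F(\cdot,0).
\end{equation}
Indeed, if $w\in b_t+W_0$ solves \eqref{wtrue}, then $u_0+\int_0^tw$ solves \eqref{model}.

\subsection{Smoothing of the data.}

\begin{lemma}\label{data}
From $\varphi^\delta$ one can construct a function $\psi$ with
\[
\|\psi-\Delta\varphi\|\le C\eps,\qquad\|\psi\|_{H^1}+\|\psi\|_{L^\infty}\le C.
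\]
\end{lemma}

\begin{proof}
The identity $\Delta\varphi=w^\dagger(T)+q^\dagger\varphi-F(\cdot,T)$ gives $|\Delta\varphi|\le C_0$ with a known constant $C_0$. Elliptic regularity gives $|\nabla\varphi|\le C$. The same identity then bounds $\Delta\varphi$ in $H^1$, so $\|\varphi\|_{H^3}\le C$.

Let $\varphi_\eps$ minimize $\|f-\varphi^\delta\|^2+\eps^6\|f\|_{H^3}^2$ over $f\in H^3(\Omega)$. Comparison with $f=\varphi$ shows that $\|\varphi_\eps\|_{H^3}\le C$ and $\|\varphi_\eps-\varphi\|\le C\eps^3$. By interpolation, $\|\varphi_\eps-\varphi\|_{H^2}\le C\eps$. Take for $\psi$ the truncation of $\Delta\varphi_\eps$ to $[-C_0,C_0]$.
\end{proof}

From now on the measurement enters only through $\psi$.

\section{Stability.}\label{sec:stab}

Fix $\lambda>0$. Let
\[
Y=L^2(\Omega_T)\times L^2(\Omega)\times H_\partial\times L^2(\Omega)\times L^2(\partial\Omega)
\]
carry the product Hilbert norm, with weight $\lambda$ on the square of the first component.

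\subsection{The inverse source problem with rough coefficients.}

For measurable functions $a,c$ on $\Omega_T$ with
\begin{equation}\label{ac}
\mu\le a\le\mu+M,\qquad0\le c\le M,
\end{equation}
define $A_{a,c}:X\to Y$ by
\[
A_{a,c}(w,p)=\Big((\partial_t-\Delta+c)w+ap,\ \ w(0)+u_0p,\ \ w|_{\partial\Omega_T},\ \ \Delta\overline w-\eps^2\Delta p,\ \ \eps\partial_np\Big).
\]
For $\eps=0$ and $c$ independent of time, this is the time-differentiated form of the classical inverse source problem with final data.

\begin{lemma}\label{linear}
There is a constant $C$, the same for all $a,c$ satisfying \eqref{ac}, such that
\begin{equation}\label{twosided}
C^{-1}\|z\|_X\le\|A_{a,c}z\|_Y\le C\|z\|_X,\qquad z\in X.
\end{equation}
If $f=(f_1,\dots,f_5)\in Y$, $f_3$ is smooth and $f_5=0$, then $A_{a,c}z=f$ has a solution $z\in X$.
\end{lemma}

\begin{proof}
The upper bound follows from Lemma \ref{energy}. Let $S(t)$ denote the Dirichlet heat semigroup.

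\emph{Step 1: an equation for $p$.} For $p\in L^2(\Omega)$, let $v=v[p]\in W_0$ solve
\[
(\partial_t-\Delta+c)v=ap,\qquad v(0)=u_0p.
\]
Put $h=u_0+\overline a\ge\nu$ and $Bp=v(T)+\overline{cv}$. By \eqref{identity},
\begin{equation}\label{hB}
-\Delta\overline v=hp-Bp.
\end{equation}
The maximum principle shows that $B$ preserves nonnegativity, so $|Bp|\le B|p|$. By Lemma \ref{energy}, $B$ is compact on $L^2(\Omega)$.

Suppose that $A_{a,c}(w,p)=f$, and set $w_1=w+v[p]$. Then
\begin{equation}\label{w1}
(\partial_t-\Delta+c)w_1=f_1,\qquad w_1(0)=f_2,\qquad w_1|_{\partial\Omega_T}=f_3.
\end{equation}
Hence $g=f_4-\Delta\overline{w_1}$ satisfies $\|w_1\|_W+\|g\|\le C\|f\|_Y$, and
\begin{equation}\label{reduced}
hp-\eps^2\Delta p=Bp+g,\qquad\eps\partial_np=f_5.
\end{equation}

\emph{Step 2: loss of mass.} We claim that there is a constant $\vartheta>0$, independent of $a$ and $c$, with
\begin{equation}\label{mass}
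\int_\Omega Bp\le\int_\Omega(h-\vartheta)p\qquad\text{for all }p\ge0.
\end{equation}
Let $v_*(t)=S(t)(u_0p)+\mu\int_0^tS(s)p\,ds$. The function $e^{-Mt}v_*$ is a subsolution of the problem for $v$, so $v\ge e^{-MT}v_*$. Thus $V=\overline v-e^{-MT}\overline{v_*}$ is a nonnegative element of $H^2\cap H_0^1$, and $\int_\Omega\Delta V=\int_{\partial\Omega}\partial_nV\le0$. Using \eqref{hB}, \eqref{identity} and the symmetry of $S(t)$, we obtain
\begin{align*}
\int_\Omega(hp-Bp)&\ge-e^{-MT}\int_\Omega\Delta\overline{v_*}\\
&=e^{-MT}\int_\Omega p\Big[u_0\big(1-S(T)1\big)+\mu\int_0^T\big(1-S(t)1\big)dt\Big].
\end{align*}
The function $S(t)1$ is nonincreasing in $t$, and $\|S(T/2)1\|_{L^\infty}<1$ because $\Omega$ is bounded. So \eqref{mass} holds with $\vartheta=\frac\nu2e^{-MT}(1-\|S(T/2)1\|_{L^\infty})$.

\emph{Step 3: an $L^1$ bound.} Multiply \eqref{reduced} by $p/\sqrt{p^2+r^2}$, integrate by parts, drop the nonnegative gradient term and let $r\to0$. This gives
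\[
\int_\Omega h|p|\le\int_\Omega B|p|+\|g\|_{L^1}+\eps\|f_5\|_{L^1(\partial\Omega)}.
\]
Applying \eqref{mass} to $|p|$, we get $\|p\|_{L^1}\le C\|f\|_Y$.

\emph{Step 4: the full bound.} Comparison with the heat equation gives
\[
B|p|\le C\Big(S(T)|p|+\int_0^TS(t)|p|\,dt\Big).
\]
Split the integral at a small $r>0$ and use $\|S(t)\|_{L^1\to L^2}\le Ct^{-d/4}$. Then
\[
\|Bp\|\le Cr\|p\|+Cr^{-d/4}\|p\|_{L^1}.
\]
Fix $r$ with $Cr\le\nu/2$ and test \eqref{reduced} with $p$. By Step 3 and the trace inequality,
\[
\tfrac\nu2\|p\|^2+\eps^2\|\nabla p\|^2\le C\|f\|_Y\big(\|p\|+\eps\|\nabla p\|\big).
\]
This bounds $\|p\|+\eps\|\nabla p\|$ by $C\|f\|_Y$. Equation \eqref{reduced} then bounds $\eps^2\|\Delta p\|$ and $\eps\|\partial_np\|$, and $w=w_1-v[p]$ is bounded in $W$. This proves \eqref{twosided}.

\emph{Step 5: existence.} Solve \eqref{w1} for $w_1$. On $\{p\in H^2:\partial_np=0\}$, the operator $h-\eps^2\Delta-B$ is a compact perturbation of the isomorphism $1-\eps^2\Delta$ onto $L^2$. It is injective by Step 3, hence surjective. So \eqref{reduced} has a solution $p$, and we take $w=w_1-v[p]$.
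\end{proof}

\subsection{Loss function and global stability.}

Let $\sigma$ be the convolution of $s\mapsto\min\{\max\{s,0\},M\}$ with a standard mollifier of radius $\eps$. Then $\sigma'$ vanishes outside $[-1,M+1]$, and
\begin{equation}\label{sigma}
0\le\sigma\le M,\qquad0\le\sigma'\le1,\qquad|\sigma''|\le C/\eps,\qquad|\sigma(s)-s|\le\eps\ \text{ on }[0,M].
\end{equation}
For $z=(w,q)\in X$ put $u=u_0+\int_0^tw\,ds$, and define the residuals
\begin{align*}
\R_{int}&=(\partial_t-\Delta)w+\mu q+\sigma(q)\sigma(w-\mu)-F_t&&\text{in }\Omega_T,\\
\R_{tb}&=w(0)+u_0q-\Delta u_0-F(\cdot,0)&&\text{in }\Omega,\\
\R_{sb}&=w-b_t&&\text{on }\partial\Omega_T,\\
\R_d&=\Delta\big(u(T)-\eps^2q\big)-\psi&&\text{in }\Omega,\\
\R_n&=\eps\,\partial_nq&&\text{on }\partial\Omega.
\end{align*}
They form a map $\R:X\to Y$. The loss is
\begin{equation}\label{loss}
J(z)=\|\R(z)\|_Y^2=\lambda\|\R_{int}\|^2+\|\R_{tb}\|^2+\|\R_{sb}\|_{H_\partial}^2+\|\R_d\|^2+\|\R_n\|^2.
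\end{equation}
Note that $J(0)\le C$. For networks we write $J(\xi)=J(\partial_tU_\theta,q_\eta)$. Every residual is then a pointwise expression in derivatives of the networks of order at most three, as in \cite{ZZ}.

\begin{theorem}\label{global}
For all $z=(w,q)$ and $z'$ in $X$,
\begin{gather}
C^{-1}\|z-z'\|_X\le\|\R(z)-\R(z')\|_Y\le C\|z-z'\|_X,\label{bilip}\\
J(z)\le C\|J'(z)\|_{X^*}^2,\label{PL}\\
\|q-q^\dagger\|+\|u-u^\dagger\|_{C^1([0,T];L^2)}\le C\big(J(z)^{1/2}+\eps\big).\label{error}
\end{gather}
Here $J'$ is the G\^ateaux derivative. The functional $J$ has exactly one stationary point in $X$, and it vanishes there.
\end{theorem}

\begin{proof}
By dominated convergence, $\R$ has the G\^ateaux derivative $\R'(z)=A_{a,c}$, where
\begin{equation}\label{coeff}
a=\mu+\sigma'(q)\sigma(w-\mu),\qquad c=\sigma(q)\sigma'(w-\mu).
\end{equation}
These coefficients satisfy \eqref{ac} for every $z$. So do their averages $\tilde a,\tilde c$ along the segment from $z'$ to $z$. Since $\R(z)-\R(z')=A_{\tilde a,\tilde c}(z-z')$, Lemma \ref{linear} gives \eqref{bilip}.

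Let $E=cw+(a-\mu)q-\sigma(q)\sigma(w-\mu)$. Then $|E|\le C$, because $\sigma'$ has bounded support. By Lemma \ref{linear} there is a unique $\Nw(z)\in X$ with
\begin{equation}\label{newton}
\R'(z)\Nw(z)=\R'(z)z-\R(z)=\big(F_t+E,\ \Delta u_0+F(\cdot,0),\ b_t,\ \psi-\Delta u_0,\ 0\big),
\end{equation}
and $\|\Nw(z)\|_X\le C$. This is the point reached by one Newton step from $z$. It satisfies
\[
J'(z)(z-\Nw(z))=2J(z),\qquad\|z-\Nw(z)\|_X\le CJ(z)^{1/2},
\]
and \eqref{PL} follows.

For \eqref{error}, let $q_*=(1-\eps^2\Delta_N)^{-1}q^\dagger$, where $\Delta_N$ is the Neumann Laplacian. The spectral theorem gives
\[
\eps^2\|\Delta q_*\|=\|q_*-q^\dagger\|\le\eps\|\nabla q^\dagger\|.
\]
By \eqref{wtrue}, \eqref{sigma}, Assumption \ref{ass} and Lemma \ref{data}, we have $\|\R(w^\dagger,q_*)\|_Y\le C\eps$. Now apply \eqref{bilip} with $z'=(w^\dagger,q_*)$, followed by Lemma \ref{energy}.

By \eqref{PL} every stationary point is a zero of $\R$, and by \eqref{bilip} there is at most one zero. To find one, take $f\in L^2(\Omega_T)$ and solve
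\[
A_{\mu,0}(w,q)=\big(F_t-f,\ \Delta u_0+F(\cdot,0),\ b_t,\ \psi-\Delta u_0,\ 0\big).
\]
The map $f\mapsto\sigma(q)\sigma(w-\mu)$ has bounded range in $L^2(\Omega_T)$. It is continuous and compact by Lemmas \ref{energy} and \ref{linear}. Schauder's theorem gives a fixed point, and the corresponding $(w,q)$ is a zero of $\R$.
\end{proof}

\section{Loss landscapes.}\label{sec:land}

\subsection{A trap for the original loss.}

For exact data and a smooth pair $(u,q)$, put
\[
R=(\partial_t-\Delta+q)u-F,\qquad\rho=u(T)-\varphi,\qquad\rho_0=u(0)-u_0.
\]
The loss \cite[(4.2)]{ZZ} is
\begin{align*}
J_{\rm orig}(u,q)={}&\|q\rho\|^2+\|\Delta\rho\|^2+\lambda\|R\|^2_{H^1(0,T;L^2(\Omega))}\\
&+\|\rho_0\|^2+\|q\rho_0\|^2+\|\Delta\rho_0\|^2+\|u-b\|^2_{H^2(0,T;L^2(\partial\Omega))}.
\end{align*}
Write $B_r(x)$ for a ball and $B_r=B_r(0)$. Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Consider the problem
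\[
\Omega=B_L,\quad T=1,\quad q^\dagger=\chi(\cdot/L),\quad u_0=1,\quad b=1+t,\quad F=1+(1+t)q^\dagger.
\]
Its solution is $u^\dagger=1+t$. The inputs satisfy \cite[Assumption 1]{ZZ} with upper bound $1$ for the potential, and $J_{\rm orig}(u^\dagger,q^\dagger)=0$.

\begin{theorem}\label{trap}
Let $d\le3$, $\lambda>0$ and $M'\ge1$. For all sufficiently large $L$ the following holds. Let $(u^s,q^s)$, $0\le s\le1$, be smooth pairs, with $s\mapsto u^s$ continuous in $C(\overline{\Omega_T})$ and
\[
u^0=1+t+(t+t^2/2)q^\dagger,\qquad q^0=0.
\]
Suppose that $|q^s|\le M'$ and $J_{\rm orig}(u^s,q^s)\le2J_{\rm orig}(u^0,q^0)$ for all $s$. Then
\[
\|q^s-q^\dagger\|\ge c_d\|q^\dagger\|\qquad\text{for all }s,
\]
where $c_d>0$ depends only on $d$.
\end{theorem}

\begin{proof}
In this proof constants are independent of $L$. At $s=0$ we have $R=-(t+t^2/2)\Delta q^\dagger$ and $\rho=\frac32q^\dagger$, while the initial and boundary residuals vanish. Hence $J_{\rm orig}(u^0,q^0)=C_1L^{d-4}$ for a constant $C_1>0$. Denote by $\langle f\rangle_x$ the mean of $f$ over $B_1(x)$.

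\emph{Claim.} Let $L$ be large. If $|q|\le M'$, $J_{\rm orig}(u,q)\le2C_1L^{d-4}$, $x\in B_{L/4}$ and $\langle\rho\rangle_x\ge\frac12$, then $\langle\rho\rangle_x\ge1$ and $\langle|q|\rangle_x\le\frac12$.

The maximum principle gives $|u[q]|\le C$. By scaling, harmonic extension from $L^2(\partial B_L)$ to $L^2(B_L)$ has norm $C\sqrt L$. The energy argument of Lemma \ref{energy} therefore gives
\[
\sup_t\|(u-u[q])(t)\|\le C\big(L\,J_{\rm orig}(u,q)\big)^{1/2}\le C.
\]
So $\rho$ and $\overline u$ have uniformly bounded $L^2$ norms on unit balls.

Suppose the claim fails along a sequence $L_i\to\infty$, and translate the points $x_i$ to the origin. Since $\|\Delta\rho_i\|\to0$, a subsequence of $\rho_i$ converges in $L^2_{\rm loc}(\mathbb R^d)$ to a harmonic function. This function is bounded by the mean value property, so it is a constant $\rho_\infty\ge\frac12$. Since $\|q_i\rho_i\|\to0$ and $|q_i|\le M'$, it follows that $q_i\to0$ in $L^2_{\rm loc}$. Integration of the equation in time gives
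\[
\Delta\overline{u_i}=\rho_i-\rho_{0,i}+q_i\overline{u_i}-\tfrac32q_i^\dagger-\overline{R_i},
\]
and $q_i^\dagger=1$ on $B_{L_i/4}$. A weak limit $V$ of $\overline{u_i}$ in $L^2_{\rm loc}$ thus satisfies $\Delta V=\rho_\infty-\frac32$ in $\mathbb R^d$, and has bounded $L^2$ norms on unit balls. Testing with $\chi(\cdot/r)$ gives $|\rho_\infty-\frac32|\le Cr^{-2}$ for all $r\ge1$. Hence $\langle\rho_i\rangle_0\to\frac32$ and $\langle|q_i|\rangle_0\to0$, a contradiction. The claim is proved.

For $x\in B_{L/4}$, the continuous function $s\mapsto\langle\rho^s\rangle_x$ starts at $\frac32$ and avoids $[\frac12,1)$. It therefore stays at or above $1$, and so $\langle|q^s|\rangle_x\le\frac12$. As $q^\dagger=1$ on $B_1(x)$, we get $\|q^s-q^\dagger\|^2_{L^2(B_1(x))}\ge|B_1|/4$. Sum over a maximal family of disjoint unit balls with centers in $B_{L/4}$, and use $\|q^\dagger\|^2\le|B_L|$.
\end{proof}

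The theorem concerns all smooth pairs, so increasing the width or depth of the networks does not remove this barrier.

\subsection{Stationary points of the network loss.}

Inequality \eqref{PL} does not pass directly to networks, because the descent direction $z-\Nw(z)$ need not be representable. However, $z$ itself is representable, and the term $\eps^2q$ in $\R_d$ makes $\Nw(z)$ slightly smoother than a general element of $X$. Fix an integer $k_0\ge3$.

\begin{lemma}\label{smooth}
There is an exponent $\kappa$ with the following property. For every $z\in X$ there are smooth functions $\tilde U$ and $\tilde p$ such that $\|\tilde U\|_{C^{k_0}}+\|\tilde p\|_{C^{k_0}}\le\eps^{-\kappa}$ and $\tilde z=(\partial_t\tilde U,\tilde p)$ satisfies
\[
\|\R'(z)(\Nw(z)-\tilde z)\|_Y\le\frac\eps4\big(1+J(z)^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal O$ be $\Omega$ or $\Omega_T$. Extend functions on $\mathcal O$ by zero and set
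\[
[f]_s=\|f\|+\sup_{0<|y|\le1}|y|^{-s}\|f(\cdot+y)-f\|.
\]
Extension by zero is bounded on $H^{1/4}$ of a Lipschitz domain, so $[f]_{1/4}\le C\|f\|_{H^{1/2}(\mathcal O)}$. From now on $s=1/(4d+4)$. We need two facts.

First, on $\Omega_T$,
\begin{equation}\label{product}
[gf]_s\le C\big(\|g\|_{L^\infty}+\|g\|_{H^{1/2}}\big)\|f\|_{H^{1/2}}.
\end{equation}
Indeed, $H^{1/2}(\Omega_T)\subset L^{2(d+1)/d}$. The $L^2$ norm of the increment of $gf$ is therefore at most
\[
\|g\|_{L^\infty}\|f(\cdot+y)-f\|+C\|g(\cdot+y)-g\|_{L^{2d+2}}\|f\|_{H^{1/2}},
\]
and $\|g(\cdot+y)-g\|_{L^{2d+2}}\le(2\|g\|_{L^\infty})^{d/(d+1)}\|g(\cdot+y)-g\|^{1/(d+1)}$.

Second, for small $r>0$ there is $f^r\in C_c^\infty(\mathcal O)$ with
\begin{equation}\label{mollify}
\|f-f^r\|\le Cr^s[f]_s,\qquad\|f^r\|_{H^j}\le C_jr^{-j}\|f\|\quad(j\ge0).
\end{equation}
To see this, cover the boundary strip of width $2r$ by a fixed number of pieces, each of which is moved out of $\mathcal O$ by a translation of length $Cr$. The norm of $f$ on the strip is then at most $Cr^s[f]_s$. Set $f$ to zero on the strip and mollify with radius $r$.

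Now put $Z=1+J(z)^{1/2}$. By \eqref{bilip} with $z'=0$, we have $\|z\|_X\le CZ$. The quantities $a,c,E$ in \eqref{coeff} and \eqref{newton} are bounded functions of $(w,q)$ with Lipschitz constant $C/\eps$. By Lemma \ref{energy} and $\|q\|_{H^1}\le CZ/\eps$, their $H^{1/2}(\Omega_T)$ norms are at most $C\eps^{-2}Z$.

Write $\Nw(z)=(b_t+v,p)$. Then $v\in W_0$, $\partial_np=0$ and $\|(v,p)\|_X\le C$. By \eqref{newton} and \eqref{identity},
\begin{align*}
f&:=(\partial_t-\Delta)v=F_t+E-c(b_t+v)-ap-(\partial_t-\Delta)b_t,\\
v_0&:=v(0)=\Delta u_0+F(\cdot,0)-u_0p-b_t(\cdot,0),\\
g&:=p-\eps^2\Delta p=p+\psi-\Delta u_0-\Delta\overline{b_t}-v(T)+v_0+\overline f.
\end{align*}
The $L^2$ norms of $f,v_0,g$ are at most $C$. We also have $\|p\|_{H^1}\le C/\eps$ and $[\overline f]_s\le\sqrt T[f]_s$. So \eqref{product} and Lemmas \ref{energy} and \ref{data} give
\[
[f]_s+[v_0]_s+[g]_s\le C\eps^{-3}Z.
\]

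Let $\tilde v\in W_0$ solve the heat equation with source $f^r$ and initial value $v_0^r$. Put
\[
\tilde U=\int_0^t(b_t+\tilde v)\,dt',\qquad\tilde p=(1-\eps^2\Delta_N)^{-1}g^r.
\]
Then $\|\Nw(z)-\tilde z\|_X\le Cr^s\eps^{-3}Z$. The smoothed data have compact support. Hence the parabolic compatibility conditions of all orders hold, and $g^r$ lies in the domain of every power of $\Delta_N$. Higher regularity \cite{Evans,LM} and \eqref{mollify} give $\|\tilde U\|_{C^{k_0}}+\|\tilde p\|_{C^{k_0}}\le Cr^{-C}$. Take for $r$ a sufficiently high power of $\eps$, and use \eqref{twosided}.
\end{proof}

We call $\xi$ \emph{$(\gamma,\ell)$-resolving} if every pair $(\tilde U,\tilde p)$ in the unit ball of $C^{k_0}(\overline{\Omega_T})\times C^{k_0}(\overline\Omega)$ lies within $C^3$ distance $\gamma$ of a pair of networks that has the hidden parameters of $\xi$ and output parameters with $|\tilde\alpha|_\infty\le\ell$. This is a property of the hidden layers alone. It involves neither the equation nor the data.

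\begin{theorem}\label{landscape}
There is an exponent $\kappa_0$ such that every $(\eps^{\kappa_0},\ell)$-resolving $\xi$ satisfies
\begin{equation}\label{key}
J(\xi)\le\eps^2+\big(|\alpha|_\infty+\eps^{-\kappa_0}\ell\big)\,|\nabla_\alpha J(\xi)|_1.
\end{equation}
In particular, if such a $\xi$ is stationary, then $\|q_\eta-q^\dagger\|\le C\eps$.
\end{theorem}

\begin{proof}
Let $z=(\partial_tU_\theta,q_\eta)$, and take $\tilde z$ from Lemma \ref{smooth}. By the resolving property there are output parameters $\hat\alpha$, with $|\hat\alpha|_\infty\le\eps^{-\kappa}\ell$, for which the corresponding element $\hat z\in X$ satisfies $\|\hat z-\tilde z\|_X\le C\eps^{\kappa_0-\kappa}$. For large $\kappa_0\ge\kappa$, the vector $e=\R'(z)(\Nw(z)-\hat z)$ therefore satisfies $\|e\|_Y\le\frac\eps2(1+J^{1/2})$, where $J=J(z)$.

The networks are linear in their output parameters, and $\R'(z)(z-\hat z)=\R(z)+e$. Hence
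\[
(\alpha-\hat\alpha)\cdot\nabla_\alpha J=2\langle\R(z),\R(z)+e\rangle_Y\ge\tfrac32J-2\|e\|_Y^2\ge\tfrac32J-\eps^2(1+J)\ge J-\eps^2.
\]
This gives \eqref{key}. The last assertion follows from \eqref{error}.
\end{proof}

\begin{remark}
Theorem \ref{landscape} does not refer to an optimizer or an initialization, and it allows output parameters of any size. Its proof applies to any smooth architecture with a linear output layer.
\end{remark}

\section{Convergence of the training.}\label{sec:train}

\subsection{Reconstruction algorithm.}

Fix the layers that form $\Phi$ in each network, together with their initial parameters. We require only that their initial weight matrices be injective. This holds almost surely for Gaussian weights if the widths, starting from the input dimension, do not decrease. Fix also $\beta_1\ge0$ and $\beta_2$ with $\beta_1^2<\beta_2<1$. The usual values $0.9$ and $0.999$ qualify.

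The following is the alternating scheme of \cite[Algorithm 1]{ZZ}, applied to the loss \eqref{loss} with a constant learning rate $\tau$.

\begin{enumerate}
\item In both networks, draw all entries of $(\omega_j,r_j)$ independently and uniformly from $[-\Lambda,\Lambda]$, and set $\alpha=0$. Call the result $\xi_0$.
\item For $k=1,\dots,K$, form the Monte Carlo approximation $J_k^N$ of \eqref{loss}, using $N$ new independent uniform points for each integral. Update $\eta$ with the gradient $\nabla_\eta J_k^N(\theta_{k-1},\eta_{k-1})$. Then update $\theta$ with the gradient $\nabla_\theta J_k^N(\theta_{k-1},\eta_k)$.
\end{enumerate}

Let $g_k$ collect the two gradients used at step $k$. The updates are those of Adam, with bias correction and stabilizing constant $\zeta_0>0$. Coordinatewise,
\begin{equation}\label{adam}
\xi_k=\xi_{k-1}-\tau s_k,\qquad
s_k=\frac{\hat m_k}{\hat V_k^{1/2}+\zeta_0},\qquad
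\hat m_k=\sum_{l=1}^k\pi^{(1)}_{kl}g_l,\qquad
\hat V_k=\sum_{l=1}^k\pi^{(2)}_{kl}g_l^2,
\end{equation}
where $\pi^{(i)}_{kl}=(1-\beta_i)\beta_i^{k-l}/(1-\beta_i^k)$. All layers are trained.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, there are positive constants $C,\kappa_1,\kappa_2,\kappa_3$, independent of $\eps$, $\delta$ and $q^\dagger$, with the following property. Let $0<\eps\le\frac12$ and $\delta\le\eps^3$. Choose
\begin{gather*}
\Lambda=\eps^{-\kappa_1},\qquad m\ge\eps^{-\kappa_3},\qquad0<\zeta_0\le\eps^{\kappa_3},\qquad0<\tau\le m^{-\kappa_3},\\
K=\Big\lceil\frac{\eps^{-\kappa_2}}{m\tau}\Big\rceil,\qquad N\ge m^{\kappa_3}\log(2K).
\end{gather*}
Then, for each measurement satisfying \eqref{noise}, with probability at least $1-\eps$ we have $J(\xi_K)\le3\eps^2$ and
\[
\|q_{\eta_K}-q^\dagger\|_{L^2(\Omega)}+\|u_{\theta_K}-u^\dagger\|_{C^1([0,T];L^2(\Omega))}\le C\eps.
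\]
\end{theorem}

For $0<\delta\le1/8$, take $\eps=\delta^{1/3}$ and choose $m,\tau,N$ at their thresholds. The error is then $O(\delta^{1/3})$, and $m$, $N$ and $K$ are polynomial in $1/\delta$.

\subsection{Proofs of the estimates.}

Let $D$ be the larger of the dimensions of the target spaces of the two maps $\Phi$, and take $k_0=D+4$.

\begin{lemma}\label{random}
There is an exponent $\kappa$ such that the following holds for $\Lambda\ge2$ and $m\ge\Lambda^\kappa$. With probability at least $1-\Lambda^{-1}$, every $\xi$ with $|\xi-\xi_0|_\infty\le\Lambda^{-D-6}$ is $(C/\Lambda,\,C\Lambda^{D+1}/m)$-resolving.
\end{lemma}

\begin{proof}
We treat one network, with input domain $\mathcal O$, and assume that $\Phi$ takes values in $\mathbb R^D$. A smaller dimension only improves the bounds. Put $\phi_{\omega,r}=\tanh(\omega\cdot\Phi+r)$, with $\Phi$ at its initial value.

The initial $\Phi$ is a smooth embedding, since its weight matrices are injective. By extension to a tubular neighborhood, every $f$ in the unit ball of $C^{k_0}(\overline{\mathcal O})$ can be written as $f=\tilde f\circ\Phi$, where $\|\tilde f\|_{C^{k_0}(\mathbb R^D)}\le C$ and $\tilde f$ is supported in a fixed ball $\mathcal B$. Thus
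\[
f=\int_{\mathbb R^D}\hat f(\omega)e^{i\omega\cdot\Phi}\,d\omega,\qquad
\hat f(\omega)=(2\pi)^{-D}\int_{\mathcal B}\tilde f(y)e^{-i\omega\cdot y}\,dy,
\]
and $|\hat f(\omega)|\le C(1+|\omega|)^{-D-4}$.

Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and set
\[
c_*=\int_{\mathbb R}\tanh'(r)e^{-ir}dr=\frac{\pi}{\sinh(\pi/2)},\qquad
g(r)=-\frac1{c_*}\frac{d}{dr}\big(\chi(r/\Lambda)e^{-ir}\big).
\]
Integration by parts gives
\[
\int\tanh(s+r)g(r)\,dr=e^{is}+O(e^{-\Lambda/2}),\qquad|s|\le\Lambda/4,
\]
with the same error bound for three derivatives in $s$. Let $c_0=1/(4+4\max_{\overline{\mathcal O}}|\Phi|)$ and
\[
a_f(\omega,r)=(2\Lambda)^{D+1}\,\mathbf 1_{\{|\omega|\le c_0\Lambda\}}\operatorname{Re}\big(\hat f(\omega)g(r)\big).
\]
The frequencies $|\omega|>c_0\Lambda$ contribute at most $C/\Lambda$ to $f$ in $C^3$. So, for $(\omega,r)$ uniform on $[-\Lambda,\Lambda]^{D+1}$,
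\[
\|f-\mathbb E[a_f\phi_{\omega,r}]\|_{C^3}\le C/\Lambda,\qquad|a_f|\le C\Lambda^{D+1}.
\]
We take $\tilde\alpha_0=0$ and $\tilde\alpha_j=a_f(\omega_j,r_j)/m$.

To bound the sampling error uniformly in $f$, define $a_y$ like $a_f$, with $(2\pi)^{-D}e^{-i\omega\cdot y}$ in place of $\hat f(\omega)$. Then $a_f=\int_{\mathcal B}\tilde f(y)a_y\,dy$. Since $H^{d+5}(\mathcal O)\subset C^3(\overline{\mathcal O})$, the sampling error in $C^3$ is at most
\[
C\int_{\mathcal B}\Big\|\frac1m\sum_{j=1}^ma_y(\omega_j,r_j)\phi_{\omega_j,r_j}-\mathbb E[a_y\phi_{\omega,r}]\Big\|_{H^{d+5}}dy.
\]
This random variable does not depend on $f$. By independence, its expectation is at most $C\Lambda^{D+d+6}/\sqrt m$. For large $\kappa$, Markov's inequality shows that it exceeds $1/\Lambda$ with probability at most $1/(2\Lambda)$.

Finally, each neuron depends on a bounded number of hidden parameters, and its derivatives with respect to them have $C^3$ norm at most $C\Lambda^4$. Moving the hidden parameters by at most $\Lambda^{-D-6}$ changes the approximant in $C^3$ by at most
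\[
C\Lambda^4\Lambda^{-D-6}\sum_j|\tilde\alpha_j|\le C/\Lambda.
\]
A union bound over the two networks finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the iterates remain resolving.} The weights $\pi^{(i)}_{kl}$ sum to one over $l$, and they lie between $(1-\beta_i)\beta_i^{k-l}$ and $\beta_i^{k-l}$. The Cauchy--Schwarz inequality in \eqref{adam} gives
\begin{equation}\label{step}
|s_k|_\infty\le\Gamma:=\big[(1-\beta_2)(1-\beta_1^2/\beta_2)\big]^{-1/2},\qquad|\xi_k-\xi_0|_\infty\le\Gamma\tau k.
\end{equation}

Choose $\kappa_1$ so that $1/\Lambda\le\eps/2$ and, with the constant of Lemma \ref{random}, $C/\Lambda\le\eps^{\kappa_0}$. Choose $\kappa'>0$ with $C\eps^{-\kappa_0}\Lambda^{D+1}\le\eps^{-\kappa'}$, and put $\ell_*=\eps^{-\kappa'}/m$. Both networks vanish initially, so $J(\xi_0)=J(0)\le C$. We can therefore choose $\kappa_2$ with
\begin{equation}\label{kappa2}
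J(\xi_0)\,\eps^{(\kappa_2-\kappa')/\Gamma}\le\eps^2.
\end{equation}
The exponent $\kappa_3$ is chosen last, and is taken sufficiently large below.

We have $\tau\le1/m\le\ell_*$ and $K\tau\le2\eps^{-\kappa_2}/m$. For large $\kappa_3$, Lemma \ref{random} applies and $\Gamma K\tau\le\Lambda^{-D-6}$. On the event in that lemma, \eqref{key} and \eqref{step} give
\begin{equation}\label{lower}
|\nabla J(\xi_k)|_1\ge\frac{J(\xi_k)-\eps^2}{\Gamma\tau k+\ell_*},\qquad0\le k\le K.
\end{equation}

\emph{Step 2: the sampled gradients.} The number of parameters is $P\le Cm$. All iterates, including the intermediate points $(\theta_{k-1},\eta_k)$, lie in the box $|\xi-\xi_0|_\infty\le1$. On this box, the residuals and their first two derivatives in $\xi$ are bounded pointwise by a fixed polynomial in $m$, $\Lambda$ and $1/\eps$. Here we use \eqref{sigma} and the boundedness of $\psi$. Since $\Lambda,1/\eps\le m$, there is $G\le m^C$, with $C$ independent of $\kappa_3$, such that
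\[
|\nabla\mathcal J(\xi)|_1\le G,\qquad|\nabla\mathcal J(\xi)-\nabla\mathcal J(\xi')|_1\le G|\xi-\xi'|_\infty
\]
on the box. Here $\mathcal J$ is $J$ or any of its Monte Carlo approximations, with any batch size.

The $k$-th batch is independent of $\xi_{k-1}$. By Hoeffding's inequality,
\begin{equation}\label{hoeffding}
|\nabla J_k^N(\xi_{k-1})-\nabla J(\xi_{k-1})|_\infty\le1/m,\qquad1\le k\le K,
\end{equation}
outside an event of probability at most $2PK\exp(-N/(2m^2G^2))$. This is at most $\eps/2$ for large $\kappa_3$. From now on we assume \eqref{lower} and \eqref{hoeffding}.

\emph{Step 3: descent in one step.} Fix $k$ and put $g=\nabla J(\xi_{k-1})$. By \eqref{step} and \eqref{hoeffding},
\[
|g_l-g|_\infty\le1/m+G\Gamma\tau(k-l+1),\qquad l\le k.
\]
The term $+1$ accounts for the alternation. The weights in \eqref{adam} decay geometrically, so the triangle inequality and Minkowski's inequality give, in each coordinate $i$,
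\[
|\hat m_{k,i}-g_i|\le\zeta,\qquad\big|\hat V_{k,i}^{1/2}+\zeta_0-|g_i|\big|\le\zeta,
\]
where $\zeta=\zeta_0+1/m+CG\tau$. For large $\kappa_3$ we have $\zeta\le3\eps^{\kappa_3}$ and $G\tau\le1/m$. Since $s_{k,i}(\hat V_{k,i}^{1/2}+\zeta_0)=\hat m_{k,i}$ and $|s_{k,i}|\le\Gamma$, we get $\big|s_{k,i}|g_i|-g_i\big|\le(1+\Gamma)\zeta$. Multiplying by the sign of $g_i$ gives
\[
g_is_{k,i}\ge|g_i|-(1+\Gamma)\zeta.
\]
Taylor's formula now yields
\begin{equation}\label{descent}
J(\xi_k)\le J(\xi_{k-1})-\tau|g|_1+\tau e,\qquad e=(1+\Gamma)P\zeta+G\Gamma^2\tau\le Cm\eps^{\kappa_3}.
\end{equation}

\emph{Step 4: summation.} Put $y_k=J(\xi_k)-\eps^2$. By \eqref{lower} and \eqref{descent},
\[
y_k\le\Big(1-\frac{\tau}{\Gamma\tau(k-1)+\ell_*}\Big)y_{k-1}+\tau e.
\]
The factors lie in $[0,1]$, and their product over $k\le K$ is at most
\[
\exp\Big(-\int_0^{K\tau}\frac{dt}{\Gamma t+\ell_*}\Big)=\Big(1+\frac{\Gamma K\tau}{\ell_*}\Big)^{-1/\Gamma}\le\eps^{(\kappa_2-\kappa')/\Gamma}.
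\]
Also $K\tau e\le C\eps^{\kappa_3-\kappa_2}\le\eps^2$ for large $\kappa_3$. Together with \eqref{kappa2}, this gives $J(\xi_K)\le3\eps^2$. The error bound follows from \eqref{error}.
\end{proof}

\section{Concluding remarks.}

The monotonicity that makes the potential identifiable can be built into the loss, through the term that penalizes the time derivative of the equation. Once this is done, the stability of the linear inverse source problem controls the entire landscape, and joint training of the two networks reconstructs the potential without an initial guess. Theorem \ref{trap} shows that the loss of \cite{ZZ} does not have such a landscape in general.

The result is theoretical, and its scope has limits. The exponents in Theorem \ref{main} are not optimized and depend on $d$, on the inner layers and on $\beta_1,\beta_2$, so we make no claim about the curse of dimensionality. The theorem uses a wide last hidden layer, large batches and a small learning rate. The hidden parameters then move little, although the functions $u_\theta$ and $q_\eta$ move by order one. It does not cover the narrow networks used in the experiments of \cite{ZZ}. Finally, we have not shown that each change to the loss is separately necessary.

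\end{document}
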